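# The topological type of a non-convex energy in large deformation elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The potential energy in the azimuthal shear problem of D. Y. Gao and R. W. Ogden can have a continuum of critical points. We show that, for every load, a homeomorphism of $\mathcal L^4$ nevertheless turns it into $\|w\|_4^4$ plus a constant. Away from the minimizer, this homeomorphism and its inverse are locally Hölder continuous with exponent $1/4$. The exponent is optimal as soon as there is a second critical point. More generally, a continuous integral functional on $\mathcal L^p$ is equivalent in this way to $\|w\|_p^p$ plus a constant if and only if it is Tikhonov well-posed. The dual energy, on its largest domain with the graph metric, is equivalent to a nonzero linear functional.

## 1. Introduction

In 2008 Gao and Ogden [5] applied the triality theory to the azimuthal shear of an elastic tube with a nonconvex strain energy. For a range of loads they found three equilibria $\bar v_1,\bar v_2,\bar v_3$, which they described as a global minimizer, a local minimizer and a local maximizer of the potential energy $\widehat{\mathcal P}$. Voisei and Zălinescu [10] proved that the last two descriptions are false in the energy space $\mathcal L^4$. They also observed that the largest domain $A_1$ of the dual energy $\mathcal P^d$ has empty core.

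This leaves open what kind of points $\bar v_2$ and $\bar v_3$ are. One would expect saddles, at which the topology of the energy levels changes. We therefore ask:

*What do the functionals of this problem look like up to a homeomorphism of their domains?*

We answer this for $\widehat{\mathcal P}$, for the total complementary energy $\widehat X$ and for $\mathcal P^d$. For every load they become, in global coordinates on a Hilbert space,
$$m+\|w\|^2,\qquad m+\|w_1\|^2-\|w_2\|^2,\qquad\text{a nonzero linear functional},$$
respectively, where $m=\min\widehat{\mathcal P}$. Thus $\bar v_2$ and $\bar v_3$ are topologically ordinary points. Their effect is to limit the regularity of the coordinates, and we determine that limit exactly.

The closest earlier results known to us are the theorems of Giner [6] and Saint Raymond [9] on local minimizers and connected sublevel sets of integral functionals. Theorem 2 below gives a complete topological description of every continuous well-posed integral functional, however many wells its integrand has.

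Section 2 contains the general results. They are applied to the shear problem in Section 3 and compared with earlier work in Section 4. Section 5 lists the conclusions.

## 2. A splicing argument

Fix $a<b$. Let $Y$ be a separable metric space with a base point, and let $|y|$ denote the distance from $y$ to that point. We write $\mathcal L^1(Y)$ for the space of classes of measurable $z:[a,b]\to Y$ with $|z|$ integrable, metrized by the integral of the distance. For a Banach space $E$, $\mathcal L^p(E)$ is the usual Bochner space, and $\mathcal L^p:=\mathcal L^p(\mathbb R)$. Pointwise statements are meant for $r$ outside a fixed null set.

We call $\varphi:[a,b]\times Y\to Y'$ *admissible* if it is a Carathéodory map and $|\varphi(r,y)|\le C|y|+k(r)$ for some $C>0$ and $k\in\mathcal L^1$. By Vitali's theorem, $z\mapsto\varphi z:=\varphi(\cdot,z(\cdot))$ is then continuous from $\mathcal L^1(Y)$ to $\mathcal L^1(Y')$. If each $\varphi(r,\cdot)$ is bijective and the inverse is admissible too, we call $\varphi$ an *admissible homeomorphism*. We often omit the argument $r$. For real-valued $f$ we put
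$$I_f(z):=\int_a^b f(r,z(r))\,dr .$$

For $s\in[a,b]$, the *splice* $[u,w]_s$ equals $u$ on $[a,s]$ and $w$ on $(s,b]$. As an element of $\mathcal L^1(Y)$ it depends continuously on $(u,w,s)$. Splicing is a standard tool for decomposable sets [3, 4]. Here we use it to construct homeomorphisms.

**Lemma 1.** *Let $E$ be a separable Banach space, let $f,g:[a,b]\times E\to\mathbb R$ be admissible, and let $\varphi_\pm$ be admissible homeomorphisms of $E$ such that*
$$\begin{aligned}g(r,\varphi_+y)&>g(r,\varphi_-y)&&\text{if }\varphi_+y\ne\varphi_-y,\\ f(r,\varphi_-^{-1}y)&>f(r,\varphi_+^{-1}y)&&\text{if }\varphi_-^{-1}y\ne\varphi_+^{-1}y.\end{aligned}\tag{1}$$
*Let $\Sigma\subset\mathbb R$, $Z:=I_f^{-1}(\Sigma)$ and $Z':=I_g^{-1}(\Sigma)$. Assume that, for $z\in Z$ and $w\in Z'$,*
$$I_g(\varphi_-z)\le I_f(z)\le I_g(\varphi_+z),\qquad I_f(\varphi_+^{-1}w)\le I_g(w)\le I_f(\varphi_-^{-1}w).\tag{2}$$
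*Then there is a homeomorphism $\Phi:Z\to Z'$ with $I_g\circ\Phi=I_f$. Moreover, $\Phi(z)$ has the form $[\varphi_+z,\varphi_-z]_s$ and $\Phi^{-1}(w)$ has the form $[\varphi_+^{-1}w,\varphi_-^{-1}w]_s$.*

*Proof.* Let $z\in Z$. The function $s\mapsto I_g([\varphi_+z,\varphi_-z]_s)$ is continuous, and by (2) it takes the value $I_f(z)$. If it does so at $s<s'$, then (1) gives $\varphi_+z=\varphi_-z$ a.e. on $(s,s')$, so the two splices coincide. Hence exactly one element $\Phi(z)$ of this form satisfies $I_g(\Phi(z))=I_f(z)$.

Let $z_n\to z$ in $Z$, with splicing points $s_n$. Every subsequence has a further subsequence along which $s_n\to s$. Along it, $\Phi(z_n)\to[\varphi_+z,\varphi_-z]_s$. The value of $I_g$ at this limit is $I_f(z)$, so the limit is $\Phi(z)$. Thus $\Phi$ is continuous.

In the same way, for $w\in Z'$ exactly one element $\Phi'(w)$ of the form $[\varphi_+^{-1}w,\varphi_-^{-1}w]_s$ satisfies $I_f(\Phi'(w))=I_g(w)$, and $\Phi'$ is continuous. For every $s$,
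$$w=[\varphi_+z,\varphi_-z]_s\iff z=[\varphi_+^{-1}w,\varphi_-^{-1}w]_s .$$
The two uniqueness statements now give $\Phi'=\Phi^{-1}$. ∎

A functional is *Tikhonov well-posed* if it has a minimizer to which every minimizing sequence converges in norm.

**Theorem 2.** *Let $E\ne\{0\}$ be a separable Banach space and $1\le p<\infty$. Let $f:[a,b]\times E\to\mathbb R$ be a Carathéodory function for which $I_f$ is finite and continuous on $\mathcal L^p(E)$. The following are equivalent.*

(i) *$I_f$ is Tikhonov well-posed.*

(ii) *There are $m\in\mathbb R$ and a homeomorphism $H$ of $\mathcal L^p(E)$ onto itself such that $I_f(v)=m+\|H(v)\|_p^p$ for all $v$.*

*Proof.* Clearly (ii) implies (i). Assume (i), and let $\bar v$ be the minimizer. The Mazur map $M(y):=|y|^{p-1}y$ induces a homeomorphism $\mathcal L^p(E)\to\mathcal L^1(E)$ with $\|Mv\|_1=\|v\|_p^p$ (by Vitali's theorem; compare [8]). Replacing $f$ by $f(r,\bar v(r)+M^{-1}y)-f(r,\bar v(r))$, we may assume that $p=1$, $\bar v=0$ and $f(r,0)=0$.

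Let $D=\{y_1,y_2,\dots\}$ be dense in $E$, with $y_1=0$. Since $I_f(y_j1_A)\ge0$ for all $j$ and all measurable $A$, we have $f\ge0$.

We first obtain growth bounds. By (i) and continuity there is $C>0$ such that $I_f(z)\le1/C$ implies $\|z\|_1\le1$, and $\|z\|_1\le 1/C$ implies $I_f(z)\le1$. Given $z$, cut $[a,b]$ into at most $1+CI_f(z)$ intervals $J$ with $I_f(z1_J)\le1/C$. This gives $\|z\|_1\le1+CI_f(z)$. Symmetrically, $I_f(z)\le1+C\|z\|_1$.

Let $\psi(r,y)$ be either $|y|-Cf(r,y)$ or $f(r,y)-C|y|$. The nonnegative function $\max_{j\le n}\psi(\cdot,y_j)$ equals $\psi z_n$ for a simple function $z_n$, so its integral is at most $1$. Monotone convergence yields $k\in\mathcal L^1$, $k\ge0$, with
$$|y|\le Cf(r,y)+k(r),\qquad f(r,y)\le C|y|+k(r).\tag{3}$$

For $t>0$ put
$$\underline f(r,t):=\inf_{y\in D,\ |y|>t}f(r,y),\qquad \overline f(r,t):=\sup_{y\in D,\ |y|<t}f(r,y).$$
These functions are measurable in $r$ and nondecreasing in $t$. By continuity, $\overline f(r,0+)=0$ and
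$$\underline f(r,|y|)\le f(r,y)\le\overline f(r,|y|)\qquad(y\ne0).$$

We claim that $\underline f>0$. Otherwise, for some rational $t>0$, the set $A:=\{\underline f(\cdot,t)=0\}$ has positive measure. For $r\in A$ let $z_n(r)$ be the first $y_j$ with $|y_j|>t$ and $f(r,y_j)<1/n$, and let $z_n=0$ off $A$. By (3), $z_n\in\mathcal L^1(E)$. This minimizing sequence does not tend to $0$, contrary to (i).

Define $\rho_\pm(r,0):=0$ and, for $t>0$,
$$\rho_-(r,t):=\frac1{1+t}\int_0^t\underline f(r,s)\,ds,\qquad \rho_+(r,t):=t+\frac1t\int_t^{2t}\overline f(r,s)\,ds .$$
Both are Carathéodory functions. They are strictly increasing in $t$, because the means of $\underline f$ over $(0,t)$ and of $\overline f$ over $(t,2t)$ are nondecreasing, the former being positive. Also $\rho_-<\underline f$ and $\overline f<\rho_+$, and (3) gives
$$\rho_-\le\rho_+\le(1+2C)t+k,\qquad t\le4C\rho_-+2k+1 .$$
Hence $\varphi_\pm(r,y):=\rho_\pm(r,|y|)\,y/|y|$, with $\varphi_\pm(r,0):=0$, are admissible homeomorphisms. For $y\ne0$ they satisfy
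$$|\varphi_-y|<f(r,y)<|\varphi_+y|,\qquad\text{hence}\qquad f(r,\varphi_+^{-1}y)<|y|<f(r,\varphi_-^{-1}y).$$
Lemma 1 with $g(r,y)=|y|$ and $\Sigma=\mathbb R$ gives (ii). ∎

We shall also need a quantitative version, in which a second well may reach the minimal depth at one point $r_0$.

**Proposition 3.** *Let $f:[a,b]\times\mathbb R\to\mathbb R$ be a Carathéodory function with $f(r,0)=0$. Assume that there are $L,R\ge1$ and $r_0\in\mathbb R$ such that $f(r,\cdot)$ is $L$-Lipschitz and, for $y\in\mathbb R$ and $t\ge0$,*
$$f(r,y)\ge |r-r_0|\,|y|/L,\qquad f(r,\pm(R+t))-f(r,\pm R)\ge t/L .$$
*Then $I_f=\|\Phi(\cdot)\|_1$ for a homeomorphism $\Phi$ of $\mathcal L^1$ that is bi-Lipschitz on $\{e_0\le I_f\le e_1\}$ whenever $0<e_0<e_1<\infty$. If $r_0\notin[a,b]$, then $\Phi$ can be taken bi-Lipschitz on all of $\mathcal L^1$.*

*Proof.* Fix a level $e>0$ and set
$$\varepsilon:=\frac e{4LR},\qquad c:=\frac{\min\{1,\varepsilon\}}L,\qquad K:=\frac{2L}c .$$
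Let $\theta(r):=R$ if $|r-r_0|<\varepsilon$, and $\theta(r):=0$ otherwise. Then $\|\theta\|_1\le e/(2L)$. Let $Ty$ be the projection of $y$ on $[-\theta(r),\theta(r)]$, and let $Qy:=y-Ty$. The hypotheses give
$$0\le f(r,Ty)\le L\theta(r),\qquad c|Qy|\le f(r,y)-f(r,Ty)\le L|Qy|.\tag{4}$$

The maps $\varphi_\pm:=T+K^{\pm1}Q$ are mutually inverse admissible homeomorphisms, with $T\varphi_\pm=T$ and $Q\varphi_\pm=K^{\pm1}Q$. Therefore
$$\begin{aligned}|\varphi_+y|-|\varphi_-y|&=|\varphi_+y-\varphi_-y|,\\ f(r,\varphi_+y)-f(r,\varphi_-y)&\ge(cK-L/K)|Qy|\ge K^{-1}|\varphi_+y-\varphi_-y|.\end{aligned}\tag{5}$$
This proves (1) for $g(r,y)=|y|$.

If $I_f(z)=e$, then (4) gives $e/(2L)\le\|Qz\|_1\le e/c$, whence
$$\|\varphi_-z\|_1\le\frac e2+\frac e{cK}\le e\le\frac{Ke}{2L}\le\|\varphi_+z\|_1 .$$
If $\|w\|_1=e$, then $e/2\le\|Qw\|_1\le e$, whence
$$I_f(\varphi_-w)\le\frac e2+\frac{Le}K\le e\le\frac{cKe}2\le I_f(\varphi_+w).$$
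So Lemma 1 applies with $\Sigma=\{e\}$. Doing this for every $e>0$ and putting $\Phi(0):=0$, we obtain a bijection $\Phi$ of $\mathcal L^1$ with $I_f=\|\Phi(\cdot)\|_1$.

For every $z$ and every $e>0$ we have
$$I_f(z)\le L\|z\|_1,\qquad \|z\|_1\le e/2+I_f(z)/c(e).$$
Hence $\Phi$ and $\Phi^{-1}$ are continuous at $0$, and the sublevel sets of $I_f$ are bounded.

Now let $z,z'$ have levels $e,e'\in[e_0,e_1]$, and mark with a prime the objects belonging to $z'$. The function $e\mapsto K$ is Lipschitz on $[e_0,e_1]$, and
$$\|Tz-T'z'\|_1\le\|z-z'\|_1+\|\theta-\theta'\|_1,\qquad\|\theta-\theta'\|_1\le|e-e'|\le L\|z-z'\|_1 .$$
So, with $C$ independent of $z$ and $z'$,
$$\Delta:=\|\varphi_+z-\varphi_+'z'\|_1+\|\varphi_-z-\varphi_-'z'\|_1\le C\|z-z'\|_1 .$$
Let $s'$ be a splicing point of $\Phi(z')$, and let $\tilde w:=[\varphi_+z,\varphi_-z]_{s'}$. Then $\|\tilde w-\Phi(z')\|_1\le\Delta$. The first line of (5) gives
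$$\|\Phi(z)-\tilde w\|_1=\big|\,\|\Phi(z)\|_1-\|\tilde w\|_1\big|\le|e-e'|+\Delta .$$
Thus $\Phi$ is Lipschitz on $\{e_0\le I_f\le e_1\}$.

For the inverse, start from $w,w'$ with norms $e,e'$. Define $\Delta$ using $w,w'$, and put $\tilde z:=[\varphi_-w,\varphi_+w]_{s'}$, where $s'$ is a splicing point of $\Phi^{-1}(w')$. Then $\|\tilde z-\Phi^{-1}(w')\|_1\le\Delta\le C\|w-w'\|_1$. The second line of (5) gives
$$\|\Phi^{-1}(w)-\tilde z\|_1\le K|e-I_f(\tilde z)|\le K(|e-e'|+L\Delta),$$
which is the required estimate.

If $r_0\notin[a,b]$, take instead $\theta=0$ and $c=\min\{1,\operatorname{dist}(r_0,[a,b])\}/L$ at all levels. Then $\varphi_\pm y=K^{\pm1}y$ with $K$ fixed, and the estimates are uniform in $e$ and $e'$. ∎

The last result of this section is intended for the dual energy, whose integrand has two branches.

**Proposition 4.** *Let $Y:=\{0,1\}\times\mathbb R$, $\lambda(1,y):=y$ and $\lambda(0,y):=-|y|$. Let $f:[a,b]\times Y\to\mathbb R$ be a Carathéodory function with $f-\lambda$ bounded. Then $I_f$ is the second component of a homeomorphism of $\mathcal L^1(Y)$ onto $\mathcal L^2\times\mathbb R$.*

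*Proof.* We may assume that $[a,b]=[0,1]$. Write the elements of $N:=\mathcal L^1(Y)$ as pairs $(A,y)$, where $A$ is a measurable set, of measure $|A|$, and $y\in\mathcal L^1$. We first construct a homeomorphism of $N$ that raises $I_\lambda$ by at least $1$ everywhere.

For real $n\ge1$ let $B_n:=\{t\in[0,1]:nt-\lfloor nt\rfloor<1/4\}$. Then $|B_n|\ge1/4$, the map $n\mapsto B_n$ is continuous in measure, and $\int_{B_n}|y|\to\|y\|_1/4$ as $n\to\infty$. Hence for each $y_0$ there is $n_0$ such that
$$\int_{B_n}|y|\le\tfrac14\|y\|_1+1\tag{6}$$
whenever $n\ge n_0$ and $\|y-y_0\|_1<1/2$. Average the numbers $n_0$ by a locally finite partition of unity subordinate to these balls. At each $y$ the average is at least the smallest $n_0$ involved, so we obtain a continuous function $n(y)$ for which (6) holds. Put $B(y):=B_{n(y)}$. This is a simple case of the continuous Lyapunov constructions in [3, 4].

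Let $S(A,y):=(A\triangle B(y),y)$, a continuous involution of $N$. Let $G(A,y):=(A,y')$, where $y'=y+|y|/2+12$ on $A$ and $y'=y/2$ off $A$. Then $G$ is a homeomorphism, and
$$I_\lambda(G(A,y))=I_\lambda(A,y)+\tfrac12\|y\|_1+12|A|,\qquad I_\lambda(S(A,y))\ge I_\lambda(A,y)-\tfrac12\|y\|_1-2 .$$
Consequently
$$I_\lambda(GSG(A,y))-I_\lambda(A,y)\ge12\big(|A|+|A\triangle B(y')|\big)-2\ge1 .$$
Both $GSG$ and its inverse have at most linear growth.

Next identify $[0,1]$ with $[0,1]^2$ by a measure-preserving isomorphism. By Fubini's theorem this identifies $\mathcal L^1(Y)$ isometrically with $\mathcal L^1(N)$. It identifies $I_f$ with $I:=I_{\tilde f}$, where
$$\tilde f(s,\xi):=\int_0^1f((s,t),\xi(t))\,dt\qquad(\xi\in N).$$
The function $\tilde f$ is admissible, and $\tilde f(s,\xi)-I_\lambda(\xi)$ is bounded. A sufficiently high power $\psi$ of $GSG$ is therefore an admissible homeomorphism of $N$ with $\tilde f(s,\psi\xi)\ge\tilde f(s,\xi)+1$.

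For $t=j+s$, with $j\in\mathbb Z$ and $s\in[0,1]$, define on $\mathcal L^1(N)$
$$\Psi_tz:=[\psi^{j+1}z,\psi^jz]_s,\qquad\text{so that}\qquad\Psi_t^{-1}z=[\psi^{-j-1}z,\psi^{-j}z]_s .$$
Both maps are continuous in $(t,z)$. For $t<t'$,
$$I(\Psi_{t'}z)-I(\Psi_tz)\ge t'-t,\qquad I(\Psi_t^{-1}z)-I(\Psi_{t'}^{-1}z)\ge t'-t .$$
Hence the equations $I(\Psi_tz)=e$ and $I(\Psi_t^{-1}z)=0$ have unique solutions $t_1(z,e)$ and $t_2(z)$, and these are continuous. The maps
$$(z,e)\mapsto\Psi_{t_1(z,e)}z,\qquad z\mapsto\big(\Psi_{t_2(z)}^{-1}z,\ I(z)\big)$$
are mutually inverse homeomorphisms between $I^{-1}(0)\times\mathbb R$ and $\mathcal L^1(N)$.

It remains to identify the first factor. The space of measurable subsets of $[0,1]$, modulo null sets and with metric $|A\triangle A'|$, is homeomorphic to $\mathcal L^2$ [1]. So is $\mathcal L^1$ [8], and hence so is $N$.

Split the original interval into halves, so that $\mathcal L^1(Y)=N_1\times N_2$ and $I_f=I_1+I_2$. By what has just been proved, $N_1\cong Z\times\mathbb R$ for some space $Z$, with $I_1$ as the last coordinate. Adding $I_2$ to that coordinate gives $\mathcal L^1(Y)\cong(Z\times N_2)\times\mathbb R$, with $I_f$ as the last coordinate. Finally,
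$$Z\times N_2\cong Z\times\mathbb R\times\mathcal L^2\cong N_1\times\mathcal L^2\cong\mathcal L^2 .\qquad∎$$

## 3. Application to the azimuthal shear problem

As in [10], let $\alpha,\mu,\nu,\tau_\theta>0$, $0<a<b$ and $2\mu<\nu\alpha^2$. Put
$$\sigma(r):=\frac{b^2\tau_\theta}{r^2},\qquad\beta:=\alpha\mu-\sigma,\qquad\kappa^2:=\alpha^2-\frac{2\mu}\nu,\qquad\eta:=\frac{(\nu\alpha^2-2\mu)^3}{27\nu}.$$
The function $\beta$ is strictly increasing and has one simple zero $r_0>0$, which may lie outside $[a,b]$. For $v\in\mathcal L^4$, $u:=rv$ and $\zeta\in\mathcal L^2$, the three functionals are
$$\begin{aligned}\widehat{\mathcal P}(v)&:=2\pi\int_a^b\Big[\tfrac12\mu u^2+\tfrac12\nu\big(\tfrac12u^2-\alpha u\big)^2-\sigma u\Big]r\,dr,\\
\widehat X(v,\zeta)&:=2\pi\int_a^b\Big[\tfrac12u^2(\zeta+\mu)-\alpha u\zeta-\tfrac12\nu^{-1}\zeta^2-\sigma u\Big]r\,dr,\\
\mathcal P^d(\zeta)&:=-\pi\int_a^b\Big[\frac{(\sigma+\alpha\zeta)^2}{\zeta+\mu}+\nu^{-1}\zeta^2\Big]r\,dr .\end{aligned}$$
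The last one is finite exactly on
$$A_1:=\{\zeta\in\mathcal L^2:\ \zeta\ne-\mu\text{ a.e.},\ \beta^2/(\zeta+\mu)\in\mathcal L^1\}.$$

In the variable $x=u-\alpha$, the bracket in $\widehat{\mathcal P}$ equals, up to a function of $r$,
$$q(x):=\tfrac\nu8(x^2-\kappa^2)^2+\beta x .$$
Its critical points solve $\frac\nu2x(x^2-\kappa^2)=-\beta$. For $r\ne r_0$ there is exactly one root $x_1(r)$ with $x_1^2>\kappa^2$. It is bounded on $[a,b]$, and $3x_1^2>4\kappa^2$ if and only if $\beta^2>\eta$. In that case there is no other real root. Where $0<\beta^2<\eta$ there are two more roots, continuous in $r$, with $x_3^2<\kappa^2/3<x_2^2<\kappa^2$.

The equilibria studied in [5, 10] are $\bar v_i:=(\alpha+x_i)/r$. At each root,
$$q(x_i+w)-q(x_i)=\tfrac\nu8w^2\big[(w+2x_i)^2+2(x_i^2-\kappa^2)\big].\tag{7}$$
Thus $\bar v_1$ is the unique minimizer of $\widehat{\mathcal P}$, and we put $m:=\widehat{\mathcal P}(\bar v_1)$. When $a<r_0<b$, $\bar v_1$ has a jump at $r_0$. This is the nonsmooth solution of [5], and it is included in what follows.

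**Theorem 5.** (a) *For every $\tau_\theta>0$ there is a homeomorphism $H$ of $\mathcal L^4$ onto itself such that*
$$\widehat{\mathcal P}(v)=m+\|H(v)\|_4^4\qquad\forall v\in\mathcal L^4.\tag{8}$$
*For $0<e_0<e_1<\infty$, the restriction of $H$ to $\{e_0\le\widehat{\mathcal P}-m\le e_1\}$ and its inverse are Hölder continuous with exponent $1/4$. If $\beta$ has no zero in $[a,b]$, then $H$ and $H^{-1}$ have this regularity on all bounded sets.*

(b) *If $\beta^2\ge\eta$ on $[a,b]$, then (8) also holds for a homeomorphism that is a $C^\infty$ diffeomorphism of $\mathcal L^4\setminus\{\bar v_1\}$ onto $\mathcal L^4\setminus\{0\}$.*

(c) *If $\beta^2<\eta$ somewhere in $[a,b]$, then there is $v^*\ne\bar v_1$ with the following property. Suppose that $\widehat{\mathcal P}=\Gamma\circ H$, where $H$ is a bijection of $\mathcal L^4$ onto a normed space and $\Gamma$ is convex. Then $H^{-1}$ is not Hölder continuous at $H(v^*)$ with any exponent greater than $1/4$. If $0<\beta^2<\eta$ on $[a,b]$, one may take $v^*=\bar v_2$ or $v^*=\bar v_3$.*

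*Proof.* Put $w:=r(v-\bar v_1)$ and $\delta:=2(x_1^2-\kappa^2)=4|\beta|/(\nu|x_1|)$. Then $\delta\ge c_0|r-r_0|$ on $[a,b]$ for some $c_0>0$. By (7), $\widehat{\mathcal P}(v)-m=I_F(w)$, where
$$F(r,w):=\tfrac{\pi\nu r}4w^2\big[(w+2x_1)^2+\delta\big],\qquad \partial_wF=\tfrac{\pi\nu r}4w\big[(2w+3x_1)^2+3x_1^2-4\kappa^2\big].\tag{9}$$

(a) Let $\omega(w):=w|w|(1+w^2)$ and $f(r,y):=F(r,\omega^{-1}(y))$. For $y=\omega(w)\ne0$,
$$\frac{f(r,y)}{|y|}=\frac{\pi\nu r}4\cdot\frac{(w+2x_1)^2+\delta}{1+w^2},\qquad \operatorname{sgn}(y)\,\partial_yf=\frac{\pi\nu r}4\cdot\frac{(2w+3x_1)^2+3x_1^2-4\kappa^2}{2+4w^2}.$$
In each formula the last fraction is bounded and tends to $1$ as $|w|\to\infty$, uniformly in $r$. In the first formula it is also at least $\delta/(1+w^2)$. Hence $f$ satisfies the hypotheses of Proposition 3.

Let $\Phi$ be the resulting homeomorphism, let $M(w):=|w|^3w$, and put
$$H(v):=M^{-1}\Phi\big(\omega(r(v-\bar v_1))\big).$$
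Then (8) holds. For real $w,w'$ we have
$$\tfrac18|w-w'|^4\le|M(w)-M(w')|\le|\omega(w)-\omega(w')|\le C(1+|w|+|w'|)^3|w-w'| .$$
So $M$ and $\omega$ induce bijections $\mathcal L^4\to\mathcal L^1$ that are Lipschitz on bounded sets and have $1/4$-Hölder inverses. By Proposition 3, on the sets in question each of $H$ and $H^{-1}$ is a composition of Lipschitz maps and one $1/4$-Hölder map.

(b) Since $\beta$ is strictly monotone, $\beta^2>\eta$ a.e. By (9), for $w\in\mathcal L^4\setminus\{0\}$ the function $t\mapsto I_F(tw)$ has positive derivative on $(0,\infty)$ and maps this interval onto itself. Therefore
$$w\mapsto I_F(w)^{1/4}\,w/\|w\|_4$$
is a bijection of $\mathcal L^4\setminus\{0\}$. It is smooth because $I_F$ and $\|\cdot\|_4^4$ are continuous polynomials. Its inverse is $w\mapsto t(w)w$, where $I_F(t(w)w)=\|w\|_4^4$, and this is smooth by the implicit function theorem. Both maps extend continuously to $0$, since by (a) $I_F(w)\to0$ if and only if $w\to0$.

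(c) Choose a nondegenerate compact interval $J\subset[a,b]$ on which $0<\beta^2<\eta$. Let $v^*:=\bar v_2$ on $J$ and $v^*:=\bar v_1$ elsewhere. On $J$ the function $k:=6x_2^2-2\kappa^2$ has a positive minimum, and the bracket in (7) is
$$w^2+4x_2w+k\ge-4x_2^2w^2/k .$$
Off $J$, the bracket for $i=1$ is nonnegative. Hence, for some $C>0$,
$$\widehat{\mathcal P}(v)\ge\widehat{\mathcal P}(v^*)-C\|v-v^*\|_4^4\qquad\forall v\in\mathcal L^4 .$$

Let $e:=\widehat{\mathcal P}(v^*)-m>0$ and $z_t:=(1-t)H(v^*)+tH(\bar v_1)$. For $0<t<1$, convexity gives $\widehat{\mathcal P}(H^{-1}(z_t))\le\widehat{\mathcal P}(v^*)-te$. Therefore
$$\|H^{-1}(z_t)-v^*\|_4\ge(te/C)^{1/4},\qquad\text{while}\qquad\|z_t-z_0\|=t\|z_1-z_0\| .$$
This proves the first assertion. Taking $J=[a,b]$ gives the assertion for $\bar v_2$.

For $v^*=\bar v_3$, the function $6x_3^2-2\kappa^2$ has a negative maximum, and the same computation gives $\widehat{\mathcal P}(v)\le\widehat{\mathcal P}(v^*)+C\|v-v^*\|_4^4$. Convexity gives $\Gamma(z_{-t})\ge\Gamma(z_0)+te$ for $t>0$, and we conclude as before. ∎

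Call a point *topologically regular* for a functional if some open neighborhood of it is homeomorphic to a product of a space and an open interval, with the functional as the last coordinate.

**Corollary 6.** *Let $\tau_\theta>0$.*

(a) *Every $v\ne\bar v_1$ is topologically regular for $\widehat{\mathcal P}$. For $c>m$, the sets $\{\widehat{\mathcal P}\le c\}$ and $\{\widehat{\mathcal P}=c\}$ are homeomorphic to the closed unit ball and the unit sphere of $\mathcal L^2$, respectively.*

(b) *There is a homeomorphism $(v,\zeta)\mapsto(w_1,w_2)$ of $\mathcal L^4\times\mathcal L^2$ onto $\mathcal L^2\times\mathcal L^2$ such that*
$$\widehat{\mathcal P}(v)=m+\|w_1\|_2^2,\qquad\widehat X(v,\zeta)=m+\|w_1\|_2^2-\|w_2\|_2^2 .$$

*Proof.* The map $v\mapsto w_1:=|H(v)|H(v)$ is a homeomorphism onto $\mathcal L^2$, and $\widehat{\mathcal P}(v)=m+\|w_1\|_2^2$. Polar coordinates give (a).

The function $\zeta_v:=\nu(\frac12u^2-\alpha u)\in\mathcal L^2$ depends continuously on $v$. Completing the square gives
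$$\widehat X(v,\zeta)=\widehat{\mathcal P}(v)-\pi\nu^{-1}\int_a^b(\zeta-\zeta_v)^2r\,dr .$$
So (b) holds with $w_2:=(\pi r/\nu)^{1/2}(\zeta-\zeta_v)$. ∎

The $\mathcal L^2$ topology is unsuitable for $\mathcal P^d$. Indeed, replace $\zeta\in A_1$ by $-\mu\pm\varepsilon^2$ on an interval of length $\varepsilon$ that stays away from $r_0$. As $\varepsilon\to0$, these functions tend to $\zeta$ in $\mathcal L^2$ while $\mathcal P^d\to\mp\infty$. We therefore give $A_1$ the graph metric suggested by its definition,
$$d(\zeta,\zeta'):=\|\zeta-\zeta'\|_2+\Big\|\frac{\beta^2}{\zeta+\mu}-\frac{\beta^2}{\zeta'+\mu}\Big\|_1 .$$

**Theorem 7.** *For every $\tau_\theta>0$, $\mathcal P^d$ is the second component of a homeomorphism of $(A_1,d)$ onto $\mathcal L^2\times\mathbb R$. In particular, every point of $A_1$ is topologically regular for $\mathcal P^d$.*

*Proof.* Let $\gamma:=\nu\alpha^2/2>\mu$. Up to a bounded function of $r$, the integrand $g(r,\varsigma)$ of $\mathcal P^d$ equals
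$$-\pi r\Big(\frac{\beta^2}{\varsigma+\mu}+\frac{(\varsigma+\gamma)^2}\nu\Big).$$
For $r\ne r_0$ and $\varsigma\ne-\mu$ define $\chi(r,\varsigma):=(i,y)\in Y$, where $i=1$ if $\varsigma<-\mu$, $i=0$ if $\varsigma>-\mu$, and
$$y:=\pi r\Big(\frac{(\varsigma+\gamma)|\varsigma+\gamma|}\nu-\frac{\beta^2}{\varsigma+\mu}\Big).$$
On each of $(-\infty,-\mu)$ and $(-\mu,\infty)$, $y$ increases strictly from $-\infty$ to $\infty$. So $\chi(r,\cdot)$ is a homeomorphism onto $Y$, and both $\chi$ and its inverse are jointly continuous for $r\ne r_0$.

Put $U:=(\varsigma+\gamma)^2/\nu$ and $V:=\beta^2/|\varsigma+\mu|$. Where $|\varsigma+\mu|\le\gamma$, $U$ is bounded. Elsewhere $V$ is bounded and $\varsigma+\gamma$ has the sign of $\varsigma+\mu$. In both regions, uniformly in $r$,
$$g(r,\varsigma)=\lambda(i,y)+O(1),\qquad|y|=\pi r(U+V)+O(1).\tag{10}$$

By the second relation, $\chi$ induces a bijection $A_1\to\mathcal L^1(Y)$. By Vitali's theorem, convergence in $(A_1,d)$ means convergence in measure together with uniform integrability of $U+V$. Convergence in $\mathcal L^1(Y)$ means the same with $|y|$ in place of $U+V$. Hence this bijection is a homeomorphism. By the first relation in (10), Proposition 4 applies to $f:=g\circ\chi^{-1}$. ∎

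## 4. Some comments on earlier results

*Discussion of [10], the primal energy.* Let $0<\beta^2<\eta$ on $[a,b]$. It is shown in [10, Section 4] that $\bar v_2$ is not a local minimizer and $\bar v_3$ is not a local maximizer. That is compatible with their being saddles in the sense of Morse theory, which Corollary 6 excludes.

Every splice $[\bar v_3,\bar v_1]_s$ is a Fréchet critical point, so every number in $[m,\widehat{\mathcal P}(\bar v_3)]$ is a critical value. Nevertheless $(t,v)\mapsto H^{-1}(e^{-t}H(v))$ is a flow of homeomorphisms that multiplies $\widehat{\mathcal P}-m$ by $e^{-4t}$, and all its orbits converge to $\bar v_1$.

These statements concern the energy space. By (7), $\bar v_2$ is a strict local minimizer for the $\mathcal L^\infty$ norm. The role of the norm in a related problem is studied in [11].

*Discussion of [10], the dual energy.* The authors of [10] ask what notion of critical point makes the roots $\bar\zeta_i=\zeta_{\bar v_i}$ of the dual algebraic equation critical for $\mathcal P^d$. By Theorem 7, any point of $A_1$ can be sent to any other by a homeomorphism that changes $\mathcal P^d$ only by a constant. Hence no notion invariant under such maps can single out these roots. This applies even to $\bar\zeta_1$. There is no conflict with its maximality on $\{\zeta\in A_1:\zeta>-\mu\}$, because that set has empty interior in $(A_1,d)$.

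*Discussion of [6] and [9].* Giner proved that local minimizers of integral functionals over an atomless measure are global. Saint Raymond proved that their sublevel sets are connected. Neither result requires continuity or well-posedness. Under these two hypotheses, Theorem 2 implies both conclusions and determines the whole functional up to homeomorphism. Both hypotheses are necessary for that normal form. We do not classify functionals with several global minimizers.

*Discussion of [2], [7] and [8].* Mazur's homeomorphism [8] acts pointwise. No pointwise change of variable can make $q$ convex when $\beta^2<\eta$, since $q$ then has a strict local maximum. The map in Lemma 1 avoids this obstruction because its splicing point depends on the whole function.

In finite dimensions, global quadratic normal forms are known for smooth Lyapunov functions [7] and for smooth Polyak–Łojasiewicz functions [2]. Those results assume that every critical point is a minimizer, and they use the gradient flow. Theorem 5(b) is the easy analogue in the present setting. Theorems 2 and 5(a) make no assumption on critical points, and Theorem 5(c) gives the resulting loss of regularity.

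## 5. Conclusions

- A continuous integral functional on $\mathcal L^p$ is topologically equivalent to $\|w\|_p^p$ plus a constant exactly when it is Tikhonov well-posed.
- For every load, $\widehat{\mathcal P}$ is topologically a positive definite quadratic form and $\widehat X$ is a single quadratic saddle, up to the constant $m$. All equilibria other than $\bar v_1$ are topologically regular.
- If $\beta^2\ge\eta$ on $[a,b]$, the coordinates for $\widehat{\mathcal P}$ can be chosen smooth away from $\bar v_1$. Otherwise the best common local Hölder exponent of the coordinate map and its inverse, away from $\bar v_1$, is exactly $1/4$.
- On $(A_1,d)$, the dual energy $\mathcal P^d$ is topologically a nonzero linear functional, so it has no topologically critical point.
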